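\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lsur}{\tilde{L}}
\newcommand{\thhat}{\hat{\theta}}
\newcommand{\thtil}{\tilde{\theta}}
\newcommand{\AIC}{\mathrm{AIC}}
\newcommand{\BIC}{\mathrm{BIC}}

\title{A Short Proof of the Hinge Theorem\\ for Likelihood-Preserving Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textit{``Of course nobody has been able to prove that maximum likelihood
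estimates are `best' under all circumstances.''}
\hfill --- L.~Le Cam \citep{lecam1990}
\end{quote}

\begin{abstract}
The \textit{Hinge Theorem} of Akdemir says that an embedding which reproduces the log-likelihood up to a uniform $o_p(1)$ error also reproduces likelihood-ratio tests, the maximum likelihood estimator (MLE), and information criteria. We give a short, self-contained proof. Three of the four parts are read off from one observation: if the error lies in an interval, so does the change in the maximized log-likelihood. This lowers the constants for tests and information criteria from $4$ and $6$ to the optimal value $2$. The part on estimators follows by deleting one observation and then applying Taylor's formula. It needs no M-estimation theory, and it supplies a localization step that the original proof omits.

We keep the setting of the original paper, in which optimization is over a compact set and the full-data MLE is consistent. Two examples show that the statement on estimators is false if either condition is dropped. In particular, consistency must be read as a hypothesis, because it does not follow from the four listed regularity assumptions.
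\end{abstract}

\section{Introduction}

A learned summary of a dataset can stand in for the data only if it leads to the same conclusions. \citet{akdemir2025} makes this precise by decoding the summary into a surrogate log-likelihood $\Lsur_n$ and comparing it with the true log-likelihood $L_n$. The main result of that paper, the Hinge Theorem (Theorem~3.1 there), lists the conclusions that survive when the two are uniformly close. This paper asks: \textit{how little is needed to prove it?}

\subsection{The Core Problem}

The theorem compares the \textit{heights} of two maxima and their \textit{locations}. For the heights, the original proof uses a three-step estimate with four auxiliary differences, and two further triangle-inequality arguments. For the locations, it quotes a quadratic expansion of $L_n$ on a shrinking neighborhood of the MLE and evaluates it at the surrogate MLE. It does not show that the surrogate MLE lies in that neighborhood. The usual remedy is Wald's consistency theorem, but that needs integrable envelopes away from the true parameter, which the assumptions do not provide.

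\subsection{Our Contribution}

\begin{enumerate}
\item \textbf{One interval for the heights.} The bounds on distortion, tests, AIC and BIC all come from the single line~\eqref{eq:interval}, with optimal constants.
\item \textbf{One deleted observation for the locations.} A leave-one-out comparison passes consistency from the MLE to the surrogate MLE, and Taylor's formula gives the rate. The only limit theorems used are dominated convergence and the ordinary law of large numbers.
\item \textbf{The setting cannot be relaxed.} Theorem~\ref{thm:needed} shows that neither standing condition of the original paper can be omitted. It plays no role in the proof of the Hinge Theorem.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:setup} fixes notation and hypotheses. The whole proof is in Section~\ref{sec:hinge}, and the counterexamples are in Section~\ref{sec:impossible}. Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:discussion} comments on scope.

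\section{Problem Setup and Definitions}
\label{sec:setup}

\subsection{Statistical Model}

The laws $P_\theta$, $\theta\in\Theta\subset\R^p$, have densities $p(\cdot|\theta)$ with respect to a $\sigma$-finite measure $\mu$ on a space $\mathcal X$. The observations $X_1,X_2,\dots$ are independent with law $P_{\theta_0}$, and $\PP$, $\E$, $o_p$ and $O_p$ refer to this sequence. Put
\[
\ell_\theta(x)=\log p(x|\theta),\qquad L_n(\theta)=\sum_{i=1}^n\ell_\theta(X_i).
\]
Unmarked suprema and infima are over $\Theta$. Matrices carry the operator norm.

\subsection{Regularity Conditions}

The four assumptions of \citet{akdemir2025} are as follows.

\begin{assumption}[Identifiability]\label{ass:ident}
Distinct parameters give distinct laws.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
Outside a $P_{\theta_0}$-null set of $x$, the function $\ell_\theta(x)$ is $C^2$ in $\theta$. Also $\int\nabla_\theta p(x|\theta)\,d\mu(x)=0$.
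\end{assumption}

\begin{assumption}[Fisher Information]\label{ass:fisher}
At every $\theta$, the matrices $\E_\theta[\nabla\ell_\theta\nabla\ell_\theta^\top]$ and $-\E_\theta[\nabla^2\ell_\theta]$ have a common finite value $I(\theta)$, which is positive definite.
\end{assumption}

\begin{assumption}[Uniform Integrability]\label{ass:unif}
A single $P_{\theta_0}$-integrable function $M$ bounds $|\ell_\theta|$, $\|\nabla\ell_\theta\|$ and $\|\nabla^2\ell_\theta\|$ for all $\theta$ near $\theta_0$.
\end{assumption}

Two further conditions are in force throughout that paper.
\begin{itemize}
\item[(C1)] The set $\Theta$ over which one optimizes is compact.
\item[(C2)] The full-data MLE $\thhat$ converges to $\theta_0$ in probability.
\end{itemize}
Condition (C1) is the convention of its Definition~2.14. Condition (C2) is asserted in its Section~2.2, together with asymptotic normality, as a consequence of the four assumptions. That implication is incorrect (Theorem~\ref{thm:needed}), so we list (C2) separately. We do not use asymptotic normality. As the original proof does implicitly, we take $\theta_0$ to be interior to $\Theta$ and the estimators to be measurable maximizers. They need not be unique.

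\subsection{Likelihood-Preserving Embeddings}

\begin{definition}[Surrogate Likelihood]
An \textbf{embedding} consists of a measurable encoder $T:\mathcal X\to\R^m$ and a decoder $h:\Theta\times\R^m\to\R$. Its summary of the data is $S=n^{-1}\sum_{i\le n}T(X_i)$, and its \textbf{surrogate log-likelihood} is $\Lsur_n(\theta)=n\,h(\theta,S)$. We write $\thtil$ for a maximizer of $\Lsur_n$.
\end{definition}

\begin{definition}[Error and Distortion]
The \textbf{pointwise error} and the \textbf{likelihood-ratio distortion} are
\[
\varepsilon_n=\frac1n\sup|\Lsur_n-L_n|,\qquad
\Delta_n=\sup_{\theta,\theta'}\bigl|(\Lsur_n-L_n)(\theta)-(\Lsur_n-L_n)(\theta')\bigr|.
\]
\end{definition}

The likelihood-ratio statistic and the information criteria are
\[
\Lambda_n=2\bigl(\sup L_n-L_n(\theta_0)\bigr),\qquad
\AIC=-2\sup L_n+2p,\qquad
\BIC=-2\sup L_n+p\log n.
\]
A tilde marks the same quantity computed from $\Lsur_n$.

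\section{Main Theoretical Results}
\label{sec:theory}

\subsection{The Hinge Theorem}
\label{sec:hinge}

The parts are numbered as in \citet{akdemir2025}, where the bounds in Parts~1 and~3 are $4\Delta_n$ and $6n\varepsilon_n$.

\begin{theorem}[The Hinge Theorem]\label{thm:hinge}
In the setting of Section~\ref{sec:setup}, every embedding satisfies the following.

\medskip\noindent\textbf{Part 0 (Distortion).} $\Delta_n\le 2n\varepsilon_n$.

\medskip\noindent\textbf{Part 1 (Tests).} $|\tilde\Lambda_n-\Lambda_n|\le 2\Delta_n$.

\medskip\noindent\textbf{Part 2 (Estimators).} Let $\lambda$ be the least eigenvalue of $I(\theta_0)$. If $\Delta_n=o_p(1)$, then with probability tending to one,
\[
n\|\thtil-\thhat\|^2\le 4\Delta_n/\lambda .
\]

\noindent\textbf{Part 3 (Model Selection).} $|\widetilde{\AIC}-\AIC|=|\widetilde{\BIC}-\BIC|\le 2n\varepsilon_n$.

\medskip\noindent
In particular, if $\varepsilon_n=o_p(1/n)$, then all these bounds are $o_p(1)$, and $\sqrt n(\thtil-\thhat)=o_p(1)$.
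\end{theorem}

\begin{proof}[Proof of Parts 0, 1 and 3]
Let $a$ and $b$ be the infimum and supremum of $\Lsur_n-L_n$. Then $\Delta_n=b-a$ and $n\varepsilon_n=\max(|a|,|b|)$, which gives Part~0. We may suppose that $a$ and $b$ are finite. Taking suprema in $L_n+a\le\Lsur_n\le L_n+b$ gives
\begin{equation}\label{eq:interval}
\sup\Lsur_n-\sup L_n\in[a,b].
\end{equation}
Each information criterion changes by $-2$ times this number, which gives Part~3. The difference between this number and $(\Lsur_n-L_n)(\theta_0)$, another point of $[a,b]$, is $(\tilde\Lambda_n-\Lambda_n)/2$. This gives Part~1.
\end{proof}

\begin{proof}[Proof of Part 2]
By~\eqref{eq:interval},
\begin{equation}\label{eq:near}
L_n(\thtil)\ge\sup\Lsur_n-b\ge\sup L_n-\Delta_n .
\end{equation}

\textbf{Step 1: $\thtil$ is consistent.}
Fix $i$, and let $\thhat_{-i}$ be the MLE computed from the $n-1$ observations other than $X_i$. On those observations its log-likelihood is at least that of $\thtil$. On all $n$ observations it beats $\thtil$ by at most $\Delta_n$, by~\eqref{eq:near}. Subtracting,
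\begin{equation}\label{eq:loo}
\ell_{\thtil}(X_i)\ \ge\ \ell_{\thhat_{-i}}(X_i)-\Delta_n\ =\ \ell_{\theta_0}(X_i)+o_p(1),
\end{equation}
where the equality uses (C2) and the continuity of $\theta\mapsto\ell_\theta(X_i)$.

Now let $\theta\ne\theta_0$. Then $\ell_\theta<\ell_{\theta_0}$ with positive $P_{\theta_0}$-probability. Otherwise $p(\cdot|\theta)\ge p(\cdot|\theta_0)$ would hold $\mu$-almost everywhere, forcing $P_\theta=P_{\theta_0}$. By continuity, for a small enough neighborhood $V$ of $\theta$ and a small enough $c>0$, the set
\[
A=\Bigl\{x:\ \sup_{t\in V}\ell_t(x)<\ell_{\theta_0}(x)-c\Bigr\}
\]
also has positive probability. By~\eqref{eq:loo}, $\PP(\thtil\in V,\ X_i\in A)\to0$ for each fixed $i$. Hence, for every $k$,
\[
\limsup_{n\to\infty}\PP(\thtil\in V)\le\PP(X_1,\dots,X_k\notin A)=\bigl(1-P_{\theta_0}(A)\bigr)^k,
\]
so $\PP(\thtil\in V)\to0$. For any $\delta>0$, finitely many such $V$ cover the compact set $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\delta\}$. Thus $\thtil\to\theta_0$ in probability.

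\textbf{Step 2: Taylor's formula.}
For an open ball $B\subset\Theta$ centered at $\theta_0$, put $W=\sup_{\theta\in B}\|\nabla^2\ell_\theta-\nabla^2\ell_{\theta_0}\|$. By dominated convergence, with bound $2M$, we can fix $B$ so small that $\E W(X_1)<\lambda/2$. The law of large numbers gives
\[
\inf_{\theta\in B}\lambda_{\min}\Bigl(-\tfrac1n\nabla^2L_n(\theta)\Bigr)
\ \ge\ \lambda_{\min}\Bigl(-\tfrac1n\nabla^2L_n(\theta_0)\Bigr)-\frac1n\sum_{i=1}^nW(X_i)
\ \longrightarrow\ \lambda-\E W(X_1)>\frac\lambda2 .
\]
So, with probability tending to one, this infimum exceeds $\lambda/2$ and both estimators lie in $B$. On that event $\nabla L_n(\thhat)=0$, and~\eqref{eq:near} and Taylor's formula yield
\[
\Delta_n\ \ge\ L_n(\thhat)-L_n(\thtil)\ \ge\ \frac{n\lambda}{4}\,\|\thtil-\thhat\|^2. \qedhere
\]
\end{proof}

The same interval handles Bayes factors, which therefore need only $\Delta_n=o_p(1)$.

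\begin{corollary}[Bayes Factors]\label{cor:bayes}
Let $h$ be measurable, let $\pi_0,\pi_1$ be priors on $\Theta$, and put $BF=\int e^{L_n}d\pi_1\big/\int e^{L_n}d\pi_0$. Then $|\log\widetilde{BF}-\log BF|\le\Delta_n$.
\end{corollary}

\begin{proof}
Integrating $e^ae^{L_n}\le e^{\Lsur_n}\le e^be^{L_n}$ shows that $\log\int e^{\Lsur_n}d\pi_j-\log\int e^{L_n}d\pi_j\in[a,b]$ for $j=0,1$. Subtract these two numbers.
\end{proof}

\begin{remark}[The constants are optimal]\label{rem:sharp}
Take $P_\theta=N(\theta,1)$, $\Theta=[-1,1]$, $\theta_0=0$, $\mu=P_0$ and $T(x)=x$. The decoder $\theta s-\theta^2/2$ is exact. Lower it by $|s|^3$ at $\theta=0$ and raise it by $|s|^3$ elsewhere. Then $\varepsilon_n=|S|^3=o_p(1/n)$, and Parts~0, 1 and~3 all hold with equality.
\end{remark}

\subsection{Impossibility: Neither Standing Condition Can Be Dropped}
\label{sec:impossible}

The proof of Parts~0, 1 and~3 used only that $L_n$ is real-valued and bounded above. Part~2 used (C1) and (C2), and no proof can do without them.

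\begin{theorem}[Both Conditions Are Needed]\label{thm:needed}
For each of (C1) and (C2), there is a model satisfying Assumptions~\ref{ass:ident}--\ref{ass:unif} and the other condition, and an embedding with $\varepsilon_n=o_p(1/n)$, for which $\sqrt n(\thtil-\thhat)$ is not $o_p(1)$. This holds for every choice of the maximizers.
\end{theorem}

\begin{proof}[Proof for (C1)]
Let $\Theta=\{3j+t:\ j=0,1,2,\dots,\ |t|\le1\}$ and $\theta_0=0$. Adjoin a point $*$ to $\R$, put $w_0=0$ and $w_j=2^{-j}$ for $j\ge1$, and set
\[
P_{3j+t}=(1-w_j)N(t,1)+w_j\delta_*,\qquad \mu=N(0,1)+\delta_* .
\]
For real $x$ we have $\ell_{3j+t}(x)=tx-t^2/2+\log(1-w_j)$, and the four assumptions hold with $I(3j+t)=1-w_j$. The MLE is the sample mean clipped to $[-1,1]$, so (C2) holds.

Take $T(x)=x$, $T(*)=0$ and $h(3j+t,s)=ts-t^2/2+\log(1\pm w_j)$, with the plus sign exactly when $j|s|>1$. Since $S\sim N(0,1/n)$, we have $\varepsilon_n\le3\cdot2^{-1/|S|}=o_p(1/n)$. The surrogate is maximized at the least $j$ with $j|S|>1$. Hence $\thtil\ge2$ and $\thhat\le1$ almost surely.
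\end{proof}

\begin{proof}[Proof for (C2)]
\textbf{Step 1: The model.}
Let $q(u)=c\,u^{-1}(\log u)^{-3/2}$ be a probability mass function on $\{2,3,\dots\}$. Choose a smooth $\kappa\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{u\in\mathbb Z}\kappa(u-z)=1$ for all real $z$. In particular $\kappa(0)=1$. Choose a smooth $w:[0,1]\to[0,\frac12]$ that vanishes on $[0,\frac12]$ and equals $(1-r)^3$ on $[\frac34,1]$. Define mass functions $f_1=q$ and
\[
f_r(u)=(1-w(r))\,q(u)+w(r)\,\kappa\bigl(u-e^{1/(1-r)}\bigr),\qquad 0\le r<1 .
\]
Let $\Theta$ be the closed unit disc in $\R^2$, and let $\theta_0=0$. Under $P_\theta$ we observe independent $Y\sim N(\theta,\mathrm{Id})$ and $U\sim f_{\|\theta\|}$. With $\mu=P_0$,
\[
\ell_\theta(y,u)=\theta^\top y-\tfrac12\|\theta\|^2+\log\bigl(f_{\|\theta\|}(u)/q(u)\bigr).
\]

The mean of $Y$ identifies $\theta$. The last term vanishes for $\|\theta\|\le\frac12$, which gives Assumption~\ref{ass:unif}. For fixed $u$ the $\kappa$-term vanishes near $r=1$, and $f_r\ge q/2$, so $\ell_\theta$ is smooth on $\Theta$. Near any $r<1$ only finitely many $\kappa$-terms are nonzero, while at $r=1$ the first two derivatives of every $f_r(u)$ vanish. So at each $r$ these two derivatives sum to zero over $u$, and those of $\log f_r(u)$ are bounded in $u$. Assumptions~\ref{ass:smooth} and~\ref{ass:fisher} follow, with $I(\theta)\succeq\mathrm{Id}$.

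\textbf{Step 2: The MLE stays away from $0$.}
Let $U^*=\max_{i\le n}U_i$. As $\PP(U_1>x)$ has order $(\log x)^{-1/2}$, there is $c'>0$ such that
\[
\PP(\log U^*\le n^{3/2})\le(1-c'n^{-3/4})^n\to0 .
\]
At $r=1-1/\log U^*$, for large $U^*$, we have $f_r(U^*)\ge(\log U^*)^{-3}$. Use $f_r\ge q/2$ for the other observations. At the point $\theta$ of norm $r$ in the direction of the sample mean $\bar Y$, this gives
\[
L_n(\theta)\ge\log U^*-\tfrac32\log\log U^*-\log c-n\bigl(\tfrac12+\log2\bigr),
\]
which exceeds $n$ with probability tending to one. On $\|\theta\|\le\frac12$, however, $L_n(\theta)\le n\|\bar Y\|^2/2=O_p(1)$. Therefore $\PP(\|\thhat\|>\frac12)\to1$. Moreover $\thhat$ points along $\bar Y$, because $L_n(\theta)-n\theta^\top\bar Y$ depends on $\theta$ only through $\|\theta\|$.

\textbf{Step 3: The embedding.}
Let $T(y,u)=(y,e^u)$. Since $e$ is transcendental, $S$ determines the empirical frequencies of the $U_i$ as well as $\bar Y$. So it determines $L_n/n$. Put $\alpha=\|\bar Y\|$, and let $D$ be the closed ray from the origin obtained by turning the direction of $\bar Y$ counterclockwise through the angle $\alpha$. Define
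\[
h(\theta,S)=L_n(\theta)/n+\alpha^3\,\mathbf 1\{\theta\in D\}.
\]
Then $\varepsilon_n=\alpha^3=O_p(n^{-3/2})$. Turning $\thhat$ onto $D$ lowers $L_n/n$ by at most $\alpha(1-\cos\alpha)\le\alpha^3/2$ and gains $\alpha^3$, so $\thtil\in D$. Hence $\|\thtil-\thhat\|\ge\frac12\sin\alpha$ with probability tending to one. Since $n\alpha^2\sim\chi^2_2$, the quantity $\sqrt n\|\thtil-\thhat\|$ is not $o_p(1)$.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{The Original Proof}

The framework and the theorem are due to \citet{akdemir2025}. So are inequality~\eqref{eq:near} and the plan of combining it with the curvature of $L_n$. Our Step~2 carries out that plan by the textbook control of the Hessian \citep[Chapter~5]{vdv1998}. The original paper also bounds Bayes factors by integrating a symmetric two-sided inequality, and Corollary~\ref{cor:bayes} is that argument with the exact endpoints $a,b$. The principle behind~\eqref{eq:interval} is classical: a monotone map that commutes with adding constants is nonexpansive \citep{crandall1980}.

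\subsection{Approximate Likelihoods}

That a uniform $o_p(1)$ error in the log-likelihood preserves the limit law of the MLE was shown for regime-switching models by \citet{douc2004}. \citet{ogden2017} treats estimators, tests and posteriors through the error in the score. Her results assume a smooth surrogate and convergence of the normalized score uniformly over $\Theta$. Recent equivalence theorems of the same kind are given by \citet{huch2026} for discrete choice models and by \citet{nguyen2026} for diffusions.

\subsection{Consistency and Leave-One-Out Comparisons}

\citet{wald1949} derives consistency of near-maximizers from integrability conditions, which \citet{perlman1972} and \citet{wang1985} extend. The finite cover in our Step~1 is Wald's device. The inequality in~\eqref{eq:loo} is a form of the ``almost positivity'' property of approximate empirical risk minimizers \citep{mukherjee2006}. We have not seen it used to pass consistency from the exact MLE to near-maximizers without an envelope. The moving spike in our second counterexample adapts the inconsistent MLEs of \citet{bahadur1958} and \citet{ferguson1982}; see also \citet{lecam1990}.

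\section{Discussion and Limitations}
\label{sec:discussion}

\textbf{What the proof uses.} Part~2 involves the embedding only through~\eqref{eq:near}. The decoder may therefore be discontinuous or depend on $n$. One may also compute $\thtil$ and $\Delta_n$ over a data-dependent subset of $\Theta$ that contains $\thhat$, such as a confidence region.

\medskip\noindent
\textbf{Other tests.} Line~\eqref{eq:interval} holds for suprema over any nonempty subset of $\Theta$, so Part~1 extends to composite null hypotheses with the same constant. When $\Delta_n=o_p(1)$, Slutsky's lemma passes any limit law of $\Lambda_n$ to $\tilde\Lambda_n$.

\medskip\noindent
\textbf{No converse.} The prose of \citet{akdemir2025} also calls control of $\Delta_n$ necessary, but the theorem stated and proved there contains no converse. None holds for $\thhat$, $\Lambda_n$, AIC and BIC. In the model of Remark~\ref{rem:sharp}, lower the exact decoder by $1$ at $\theta=1$ only. Then $\Delta_n=n$, yet all four quantities are unchanged whenever $S<1$.

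\section{Conclusion}

The Hinge Theorem rests on two comparisons. Enclosing the error in an interval controls the heights of the maxima, with the best constants. Deleting one observation places the surrogate MLE near the true parameter, where Taylor's formula controls its distance from the MLE.

\begin{thebibliography}{99}

\bibitem[Akdemir(2025)]{akdemir2025}
D.~Akdemir. Likelihood-preserving embeddings for statistical inference. arXiv:2512.22638, 2025.

\bibitem[Bahadur(1958)]{bahadur1958}
R.~R. Bahadur. Examples of inconsistency of maximum likelihood estimates. \textit{Sankhy\=a}, 20:207--210, 1958.

\bibitem[Crandall and Tartar(1980)]{crandall1980}
M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \textit{Proc. Amer. Math. Soc.}, 78:385--390, 1980.

\bibitem[Douc et~al.(2004)]{douc2004}
R.~Douc, \'E.~Moulines, and T.~Ryd\'en. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \textit{Ann. Statist.}, 32:2254--2304, 2004.

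\bibitem[Ferguson(1982)]{ferguson1982}
T.~S. Ferguson. An inconsistent maximum likelihood estimate. \textit{J. Amer. Statist. Assoc.}, 77:831--834, 1982.

\bibitem[Huch and Keane(2026)]{huch2026}
E.~Huch and M.~Keane. Amortized inference for correlated discrete choice models via equivariant neural networks. arXiv:2603.24705, 2026.

\bibitem[Le~Cam(1990)]{lecam1990}
L.~Le Cam. Maximum likelihood: an introduction. \textit{Internat. Statist. Rev.}, 58:153--171, 1990.

\bibitem[Mukherjee et~al.(2006)]{mukherjee2006}
S.~Mukherjee, P.~Niyogi, T.~Poggio, and R.~Rifkin. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. \textit{Adv. Comput. Math.}, 25:161--193, 2006.

\bibitem[Nguyen(2026)]{nguyen2026}
D.~Nguyen. Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675, 2026.

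\bibitem[Ogden(2017)]{ogden2017}
H.~Ogden. On asymptotic validity of naive inference with an approximate likelihood. \textit{Biometrika}, 104:153--164, 2017.

\bibitem[Perlman(1972)]{perlman1972}
M.~D. Perlman. On the strong consistency of approximate maximum likelihood estimators. In \textit{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~1, 263--281, 1972.

\bibitem[van~der Vaart(1998)]{vdv1998}
A.~W. van der Vaart. \textit{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wald(1949)]{wald1949}
A.~Wald. Note on the consistency of the maximum likelihood estimate. \textit{Ann. Math. Statist.}, 20:595--601, 1949.

\bibitem[Wang(1985)]{wang1985}
J.-L. Wang. Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. \textit{Ann. Statist.}, 13:932--946, 1985.

\end{thebibliography}

\end{document}
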